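# BFGS can converge only linearly at a strongly subregular minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev showed that the Dennis–Moré condition makes a convergent quasi-Newton sequence q-superlinear at a strongly metrically subregular solution of a variational inequality. We ask whether the BFGS matrices satisfy this condition when the second-order sufficient condition holds but the Hessian is indefinite. They need not. On an explicit quadratic program in five nonnegative variables, and for an open set of initial data, every step after the first multiplies the error by a factor between 1/3 and 2/5. All unit steps are accepted and no update needs damping. On some quadratic programs in three variables, BFGS and limited-memory BFGS started from the identity converge only linearly from all but an arbitrarily small fraction of the feasible directions. In the opposite direction, we prove finite or q-superlinear convergence for quadratic programs over cones when the Hessian has one negative eigenvalue and the initial matrix is a positive definite rank-one correction of it. For such programs with corrections of least rank, failure first becomes possible at two negative eigenvalues.

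**Key words.** Dennis–Moré theorem, BFGS update, strong metric subregularity, critical cone, superlinear convergence

---

Dontchev's extension [7] of the Dennis–Moré theorem [5] applies in particular to the problem

$$\text{minimize } g(x)\ \text{ over } x\in K, \tag{1}$$

where $K\subset\mathbb R^n$ is a closed convex cone, $g$ is twice continuously differentiable, and $\nabla g(0)=0$. The critical cone at $\bar x=0$ is then $K$ itself. We put $A=\nabla^2g(0)$, write $B[v]=\langle Bv,v\rangle$ for a symmetric matrix $B$, and assume throughout the second-order sufficient condition

$$A[x]>0\quad\text{for all nonzero } x\in K. \tag{2}$$

If $p\in\nabla g(x)+N_K(x)$, then $\langle p,x\rangle=\langle\nabla g(x),x\rangle$. Hence (2) makes $\nabla g+N_K$ strongly metrically subregular at $0$ for $0$: for $x$ near $0$, every such $p$ satisfies $\|x\|\le\kappa\|p\|$ with a fixed $\kappa$. Consider the quasi-Newton iteration

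$$\nabla g(x_k)+B_k(x_{k+1}-x_k)+N_K(x_{k+1})\ni0, \tag{3}$$

and let $s_k=x_{k+1}-x_k$ and $E_k=B_k-A$. By [7, Theorem 3], a sequence of nonzero iterates tending to $0$ converges q-superlinearly if

$$\|E_ks_k\|/\|s_k\|\to0. \tag{4}$$

For polyhedral $K$, the same paper derives two necessary conditions:

$$\frac{d(0,E_ks_k+N_K(x_{k+1}))}{\|s_k\|}\to0,\qquad \frac{\langle x_{k+1},E_ks_k\rangle}{\|s_k\|^2}\to0. \tag{5}$$

The usual way to keep the subproblems (3) strictly convex is the BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{B_k[s_k]}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle},\qquad y_k=\nabla g(x_{k+1})-\nabla g(x_k), \tag{6}$$

which preserves positive definiteness when $\langle y_k,s_k\rangle>0$. Our question is whether (6) delivers (4), or at least (5), under strong subregularity alone. There is reason to expect that it does. Condition (2) allows $A$ to be indefinite on $K-K$, but the steps of a superlinear sequence lie asymptotically in $-K$, where the curvature is positive.

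When $A$ is positive definite, (4) holds along every linearly convergent run if the Hessian is Lipschitz continuous; see [5, 3]. Bonnans [2] and Fernández, Izmailov and Solodov [8] characterize superlinear convergence without strict complementarity, but they do not verify their conditions for (6) with an indefinite Hessian. Lee, Sun and Saunders [9] assume both strong convexity and (4). The closest positive result is due to Powell [12]. He allows an indefinite Hessian and proves R-superlinear convergence of convergent runs of a damped BFGS method, under hypotheses that include strict complementarity.

Known failures of BFGS include unconstrained nonconvex examples [4, 11, 6] and nonsmooth examples [13, 14]. We borrow from [4, 11] the device of a symmetric cycle. We know of no earlier example of linear convergence on a smooth linearly constrained problem satisfying (2).

Our examples do not depend on the absence of the usual safeguards.

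**Definition (safeguards).** *Step $k$ passes the safeguards if*

$$\langle y_k,s_k\rangle>0.2\,B_k[s_k]\quad\text{and}\quad g(x_{k+1})<g(x_k)+\tfrac12\langle\nabla g(x_k),s_k\rangle .$$

At such a step Powell's damping is inactive, and the Armijo rule with any parameter in $(0,1/2]$ accepts the unit stepsize.

We make two preliminary observations. First, when $B_k$ is positive definite, $x_{k+1}$ is the unique minimizer of $\frac12B_k[u]-\langle q_k,u\rangle$ over $K$, where $q_k=B_kx_k-\nabla g(x_k)$. If $\langle q_k,\cdot\rangle\le0$ on $K$, then $x_{k+1}=0$. Otherwise, minimizing along each ray gives

$$x_{k+1}=\frac{\langle q_k,u\rangle}{B_k[u]}\,u,\quad\text{where } u \text{ maximizes } \frac{\langle q_k,u\rangle}{\sqrt{B_k[u]}} \text{ over } K\setminus\{0\}. \tag{7}$$

Second, suppose that $x_k\to0$ and that $\|x_{k+1}\|/\|x_k\|$ stays between two positive constants. Every vector in $N_K(x_{k+1})$ is orthogonal to $x_{k+1}$, so (3) gives

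$$\langle x_{k+1},E_ks_k\rangle=-A[x_{k+1}]+o(\|x_k\|^2).$$

By (2) and the same orthogonality, the quotients in (4) and (5) are then bounded away from zero for all large $k$. It therefore suffices to exhibit runs that converge exactly linearly.

The mechanism is as follows. If $A$ has one positive eigenvalue and all the others are negative, then $A$ is negative definite on the hyperplane orthogonal to $As$ whenever $A[s]>0$. We shall see that a BFGS matrix which is small on such a hyperplane stays small on the subsequent ones. It then remains close to the rank-one matrix determined by the latest step. The relevant property of a matrix $B$ and a vector $y$ is

$$B[v]\le-\theta A[v]\quad\text{for all } v\perp y. \tag{8}$$

**Proposition (persistence of near rank one).** *Let $B$ be positive definite, and let $(B,\bar y)$ satisfy (8) with $\theta>0$. Let $B_+$ be the update (6) of $B$ by a pair $(s,y)$ with $\langle y,s\rangle>0$, $A[s]>0$ and $\langle\bar y,s\rangle\ne0$. Then*

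$$B_+[v]\le\theta\Big(-A[v]+\frac{\langle As-y,v\rangle^2}{A[s]}\Big)\quad\text{for all } v\perp y. \tag{9}$$

*In particular, if $y=As$, then $(B_+,y)$ satisfies (8) with the same $\theta$. Moreover, for every $v$,*

$$B_+[v]-\frac{\langle y,v\rangle^2}{\langle y,s\rangle}=B_+[v'],\quad\text{where } v'=v-\frac{\langle y,v\rangle}{\langle y,s\rangle}s\ \perp\ y. \tag{10}$$

**Proof.** For $v\perp y$, formula (6) gives $B_+[v]=\min_\tau B[v+\tau s]$. Choose $\tau$ so that $v+\tau s\perp\bar y$. Then

$$B_+[v]\le-\theta A[v+\tau s]\le\theta\big(-A[v]+\langle As,v\rangle^2/A[s]\big),$$

which is (9) because $\langle y,v\rangle=0$. Identity (10) follows from $B_+s=y$. ∎

Our first example has only nonnegativity constraints, so the constraint gradients are linearly independent. Let $u_j$, with $j$ taken modulo 5, be the coordinate vectors of $\mathbb R^5$. Let $M$ be the symmetric circulant matrix with first row

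$$(1,\ \ 1.1,\ \ 1.25,\ \ 1.25,\ \ 1.1).$$

Its entries are positive, so (2) holds for $M$ on $\mathbb R^5_+$. Its eigenvalues are $5.7$ and the two negative numbers $-(7\pm3\sqrt5)/40$, each double. For $\rho\in J=[1/3,2/5]$ put

$$p^{j,\rho}=M(u_{j-1}-\rho u_j),\qquad R_{j,\rho}=\frac{p^{j,\rho}(p^{j,\rho})^T}{M[u_{j-1}-\rho u_j]}.$$

**Theorem 1 (linear convergence under bound constraints).** *Let $K=\mathbb R^5_+$. There is $\varepsilon>0$ with the following property. Suppose that:*

- *$g$ has a Lipschitz continuous Hessian near $0$, $\nabla g(0)=0$, and $\|A-M\|\le\varepsilon$;*
- *$B_0$ is positive definite and $\|B_0-R_{0,1/3}\|\le\varepsilon$;*
- *$x_0=t_0u$, where $u\in K$, $\|u-u_0\|\le\varepsilon$, and $t_0>0$ is sufficiently small (arbitrary if $g$ is quadratic).*

*Then every step of (3), (6) passes the safeguards, $x_k=t_ku_k$ for all $k\ge1$, and*

$$\tfrac13<t_{k+1}/t_k<\tfrac25\quad\text{for all } k\ge0.$$

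**Proof.** We first compute one step with limiting data: $g=\frac12M[\cdot]$, $x=u_0$ and $B=R_{0,\rho}$, where $\rho\in J$. Write $p=p^{0,\rho}$ and $c(\rho)=M[u_{-1}-\rho u_0]$. Then

$$p_0=1.1-\rho,\qquad p_1=1.25-1.1\rho,\qquad c(\rho)=1-2.2\rho+\rho^2\in[0.28,\,0.38].$$

Try $x_+=\rho'u_1$, and put $s=x_+-u_0$. The multiplier $\nu=Mu_0+Bs$ equals $Mu_0-\lambda p$, where $\lambda=(p_0-\rho'p_1)/c(\rho)$. The equation $\nu_1=0$ gives $\lambda=1.1/p_1$ and

$$\rho'=\varphi(\rho):=\frac{0.275-0.04\rho}{(1.25-1.1\rho)^2}.$$

The function $\varphi$ increases on $J$, with $\varphi(1/3)>0.335$ and $\varphi(2/5)<0.395$. Hence $\rho'$ is interior to $J$.

Since $1/\lambda+\rho=M_{-1,1}/M_{0,1}$, the components of the multiplier are

$$\nu_j=\lambda M_{0,j}\Big(\frac{M_{-1,1}}{M_{0,1}}-\frac{M_{-1,j}}{M_{0,j}}\Big).$$

For $j=0,\dots,4$ the quotients $M_{-1,j}/M_{0,j}$ are $\frac{11}{10},\frac{25}{22},1,\frac{22}{25},\frac{10}{11}$. The second is strictly the largest, so $\nu_j>0$ for $j\ne1$. Thus $x_+$ solves (3) with strict complementarity.

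Next, $1<\lambda<1.36$. Consequently

$$B[s]=c(\rho)\lambda^2<0.71,\qquad M[s]=c(\rho')\ge0.28,\qquad |\langle p,s\rangle|=c(\rho)\lambda>0.28.$$

Also,

$$g(x_+)-g(x)-\tfrac12\langle\nabla g(x),s\rangle=\tfrac12\rho'(\rho'-1.1)<0.$$

So the step passes the safeguards.

All these inequalities have a margin that is uniform in $\rho\in J$. By continuity, scaling and cyclic symmetry, there is $\eta>0$ for which the following holds.

$(*)$ Let $B$ be positive definite with $\|B-R_{j,\rho}\|\le\eta$ for some $\rho\in J$. Let $x=tu$ with $t>0$, $u\in K$ and $\|u-u_j\|\le\eta$. Let $\|\nabla^2g-M\|\le\eta$ on the ball of radius $2t$ about $0$. Then the next iterate is $t\rho'u_{j+1}$ with $\rho'$ interior to $J$, the step $s$ passes the safeguards, and $|\langle p^{j,\rho},s\rangle|\ge t/4$.

Indeed, define $\rho'$ by requiring the $(j+1)$st multiplier to vanish. The other multipliers remain positive, and (3) has only one solution.

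It remains to show that $(*)$ applies at every iteration. Below, $C$ denotes constants independent of $k$ and of the small number $\varepsilon$. Let $L$ be a Lipschitz constant of $\nabla^2g$ on the ball of radius $2t_0$, and take $t_0$ with $2Lt_0\le\varepsilon$. Put $\rho_0=1/3$, $\rho_{k+1}=t_{k+1}/t_k$ and $y_{-1}=p^{0,1/3}$.

The matrix $M$ is negative definite on each hyperplane $(p^{j,\rho})^\perp$. By compactness there is $m>0$ such that, for small $\varepsilon$, we have $-A[v]\ge m\|v\|^2$ whenever $v$ is orthogonal to a vector within $C\varepsilon$ of some $p^{j,\rho}$. In particular, $(B_0,y_{-1})$ satisfies (8) with $\theta_0=\varepsilon/m$.

Suppose that $(*)$ has applied at iterations $0,\dots,k$, with $j=i$ and $\rho=\rho_i$ at iteration $i$. For $i\le k$ we have $y_i=G_is_i$, where $G_i$ is the average Hessian on the step, and

$$\|G_i-A\|\le\varepsilon(2/5)^i,\qquad \|y_i/t_i+p^{i+1,\rho_{i+1}}\|\le C\varepsilon .$$

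The last inequality of $(*)$ now shows that $\langle y_{i-1},s_i\rangle\ne0$. Also $A[s_i]\ge\|s_i\|^2/C$. By (9), the pair $(B_{i+1},y_i)$ satisfies (8) with

$$\theta_{i+1}=\theta_i\big(1+C\varepsilon^2(2/5)^{2i}\big).$$

Hence $\theta_{k+1}\le2\varepsilon/m$ for small $\varepsilon$. By (10), $B_{k+1}$ is within $C\varepsilon$ of $y_ky_k^T/\langle y_k,s_k\rangle$, which in turn is within $C\varepsilon$ of $R_{k+1,\rho_{k+1}}$. If $\varepsilon$ is small compared with $\eta$, then $(*)$ applies at iteration $k+1$. This completes the induction. ∎

The choice of $B_0$ matters in this example: for $g=\frac12M[\cdot]$, the choice $B_0=I$ gives $x_1=0$. We show next that the identity offers no protection in general, and that failure can be the typical outcome.

Let $D$ be the closed unit disc in $\mathbb R^2$ centered at $o=(1,0)$. For a compact convex set $P\subset D$ and $0<\delta<1/4$, consider (1) in $\mathbb R\times\mathbb R^2$ with

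$$g(t,z)=\tfrac12\big(t^2-\delta^{-1}\|z\|^2\big),\qquad K=\{t(1,\delta\xi)\mid t\ge0,\ \xi\in P\}. \tag{11}$$

Condition (2) holds because $A[(1,\delta\xi)]=1-\delta\|\xi\|^2\ge1-4\delta$. If $P$ is a polygon, (11) is a quadratic program.

We also treat the limited-memory method [10] with any memory length. There $B_0=I$, and for $k\ge1$ the matrix $B_k$ is obtained by applying (6), with the most recent pairs, to $\beta_kI$, where $\beta_k=\|y_{k-1}\|^2/\langle y_{k-1},s_{k-1}\rangle$.

**Theorem 2 (linear convergence from most starting points).** *For every $\gamma\in(0,1)$ there is $\tau>0$ with the following property. Let $P$ contain the disc of radius $1-\tau$ centered at $o$, and let $0<\delta\le\tau$. Let $x_0=t_0(1,\delta\xi_0)$, where $t_0>0$ and the second coordinate of $\xi_0\in P$ has absolute value at least $\gamma$. Apply (3) to (11) with $B_0=I$, using either the BFGS or the limited-memory matrices. Then every step passes the safeguards, $x_k=t_k(1,\delta\xi_k)\ne0$ for all $k$, and*

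$$\delta/5\le t_{k+1}/t_k\le5\delta\quad\text{for all } k\ge4.$$

The theorem covers all regular polygons with sufficiently many sides inscribed in $D$, as well as $D$ itself. The excluded directions form a strip of area at most $4\gamma$.

**Proof.** Put $\xi_{-1}=0$ and $\ell_k=\|\xi_k-\xi_{k-1}\|$. We shall show that the directions $\xi_k$ approximately follow the recursion

$$\xi_{k+1}=o+\frac{\xi_k-\xi_{k-1}}{\|\xi_k-\xi_{k-1}\|}. \tag{12}$$

Consider first the exact recursion, with $\xi_0\in D$ having second coordinate at least $\gamma$ in absolute value. We have $\xi_1-\xi_0=o+(\|\xi_0\|^{-1}-1)\xi_0$. This vector is not parallel to $\xi_0$, because $o$ and $\xi_0$ are linearly independent. Hence $\ell_1>0$ and $0<\ell_2<2$.

If $\xi_{k-1}$ and $\xi_k$ are distinct points of the circle $\partial D$, then $\langle\xi_k-\xi_{k-1},\xi_k-o\rangle=\ell_k^2/2$. Therefore

$$\ell_{k+1}=\sqrt{2-\ell_k}.$$

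This gives $0<\ell_3<\sqrt2$ and $0.76<\ell_4<1.42$. The map $\ell\mapsto\sqrt{2-\ell}$ sends $[1/2,3/2]$ into its interior.

The set of admissible $\xi_0$ is compact, so by continuity there are $\ell,\eta>0$, depending only on $\gamma$, with the following property. Every finite or infinite sequence that starts in this way and satisfies (12) with errors of norm at most $\eta$ has

$$\ell_k\ge\ell\ \text{ for all } k\ge0,\qquad \ell_k\in[1/2,3/2]\ \text{ for all } k\ge4. \tag{13}$$

We now argue by induction. Suppose that steps $0,\dots,k-1$ pass the safeguards, satisfy (12) with errors at most $\eta$, and have $0<t_{i+1}/t_i\le5\delta$. The constants in the $O$-terms below are absolute.

For $1\le i\le k$, the step $s_{i-1}$ is a nonzero multiple of $(1,\delta\sigma_i)$, where $\sigma_i=\xi_{i-1}+O(\delta)$. The vector $y_{i-1}$ is the same multiple of $(1,-\sigma_i)$. Hence $\langle y_{i-1},s_{j-1}\rangle\ne0$ for $1\le i,j\le k$, and $\beta_i\le6$ for small $\delta$.

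For $0<\beta\le6$, the matrix $\beta I$ satisfies (8) with $y=(1,0,0)$ and $\theta=6\delta$. The Proposition shows that, for either method and $k\ge1$, the pair $(B_k,y_{k-1})$ satisfies (8) with $\theta=6\delta$. Let $R=y_{k-1}y_{k-1}^T/\langle y_{k-1},s_{k-1}\rangle$. Then (10) gives

$$0\le(B_k-R)[v]\le6\delta\,(R-A)[v]\quad\text{for all } v. \tag{14}$$

For $u=(1,\delta\xi)$ and $u'=(1,\delta\xi')$ with $\xi,\xi'\in P$, direct expansion gives

$$\langle(R-A)u,u'\rangle=\delta\langle\xi-\sigma_k,\xi'-\sigma_k\rangle+O(\delta^2).$$

By (14) and the Cauchy–Schwarz inequality, $\langle(B_k-R)u,u'\rangle=O(\delta^2)$. Therefore

$$\langle(B_k-A)u,u'\rangle=\delta\langle\xi-\xi_{k-1},\xi'-\xi_{k-1}\rangle+O(\delta^2),\qquad \langle B_ku,u'\rangle=1+O(\delta). \tag{15}$$

These formulas also hold for $k=0$, since $B_0=I$ and $\xi_{-1}=0$.

Put $h_k=\max_{\xi\in P}\langle\xi_k-\xi_{k-1},\xi-\xi_{k-1}\rangle$. By (13), $\ell^2\le\ell_k^2\le h_k\le4$. Since $q_k=(B_k-A)x_k$, formulas (7) and (15) show, for $\delta$ small compared with $\ell^2$, that $x_{k+1}\ne0$ and

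$$t_{k+1}/t_k=\delta h_k+O(\delta^2),\qquad \langle\xi_k-\xi_{k-1},\xi_{k+1}-\xi_{k-1}\rangle\ge h_k-O(\delta). \tag{16}$$

In particular, $0<t_{k+1}/t_k\le5\delta$.

Let $e=(\xi_k-\xi_{k-1})/\ell_k$. The point $o+(1-\tau)e$ lies in $P$, so (16) gives $\langle e,\xi_{k+1}-o\rangle\ge1-\tau-O(\delta/\ell)$. Since $\|\xi_{k+1}-o\|\le1$,

$$\|\xi_{k+1}-o-e\|^2\le2\tau+O(\delta/\ell)\le\eta^2$$

if $\tau$ is small enough. Thus (12) holds at step $k$ with error at most $\eta$.

Both $A[s_k]$ and $B_k[s_k]$ equal $t_k^2(1+O(\delta))$. Moreover,

$$g(x_{k+1})-g(x_k)-\tfrac12\langle\nabla g(x_k),s_k\rangle=\tfrac12\langle Ax_{k+1},s_k\rangle=-\tfrac12t_kt_{k+1}(1+O(\delta))<0.$$

Hence step $k$ passes the safeguards, and the induction is complete. For $k\ge4$ we have $h_k\ge1/4$ by (13), and the asserted lower bound follows from (16). ∎

In Theorem 2 the Hessian has two negative eigenvalues and $B_0-A$ has rank two. No positive definite matrix differs from $A$ by a matrix of smaller rank. With one negative eigenvalue, the corresponding initialization always succeeds. The proof is a version, for an indefinite inner product, of the argument behind the relaxation method for linear inequalities [1]: projecting onto a separating hyperplane reduces the distance to a convex set.

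**Theorem 3 (one negative eigenvalue).** *Let $g=\frac12A[\cdot]$, where $A$ has exactly one negative eigenvalue, and let $K$ be a closed convex cone satisfying (2). Let $x_0\in K$, and let $B_0=A+w_0w_0^T$ be positive definite. Then $\langle y_k,s_k\rangle>0$ as long as $x_{k+1}\ne0$, so the method (3), (6) is well defined. Either it reaches $0$ in finitely many steps, or*

$$\sum_{k=0}^\infty\frac{\|x_{k+1}\|^2}{\|x_k\|^2}<\infty .$$

*In the latter case the convergence is q-superlinear.*

**Proof.** The matrix $A$ is positive definite on the hyperplane $w_0^\perp$, so it has $n-1$ positive eigenvalues and is nonsingular. We use two standard consequences.

- If $A[z]<0$, then $A$ is positive definite on $(Az)^\perp$.
- The set $\{z\mid A[z]<0\}$ has two components, and two of its points $z,z'$ lie in the same component exactly when $\langle Az,z'\rangle<0$.

Consider a step from $x$ to $x_+\ne0$ with a positive definite matrix $B=A+ww^T$. Choose the sign of $w$ so that $\alpha=\langle w,x\rangle\ge0$. Put

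$$s=x_+-x,\qquad \beta=\langle w,x_+\rangle,\qquad \mu=\alpha-\beta,\qquad a=A[s],\qquad b=B[s]=a+\mu^2 .$$

Inclusion (3) says that the vector $\nu=Ax_+-\mu w$ satisfies

$$\langle\nu,u\rangle\ge0\ \text{ for all } u\in K,\qquad \langle\nu,x_+\rangle=0. \tag{17}$$

Thus $\mu\beta=A[x_+]>0$. Since $\mu+\beta=\alpha\ge0$, both $\mu$ and $\beta$ are positive. Define

$$\psi=\max\big\{\langle w,u\rangle^2/A[u]\ \big|\ u\in K\setminus\{0\},\ \langle w,u\rangle\ge0\big\}.$$

By (7) with $q_k=\alpha w$, the maximum is attained at $x_+$, so $\psi=\beta/\mu$.

We first show that $a>0$. Put $Y=\langle Ax,x_+\rangle$. Taking $u=x$ in (17) gives $Y\ge\alpha\mu$. Since $B[x_+]=\alpha\beta$, the Cauchy–Schwarz inequality for $B$ reads $(A[x]+\alpha^2)\alpha\beta\ge(Y+\alpha\beta)^2$. Hence

$$a=A[x]-2Y+\mu\beta\ \ge\ \frac{Y^2}{\alpha\beta}-\mu^2\ \ge\ \frac{\mu^3}{\beta}>0. \tag{18}$$

Substituting $y=As$ and $Bs=As-\mu w$ into (6), we find that the positive definite matrix $B_+$ equals $A+w_+w_+^T$, where

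$$w_+=\omega\Big(w+\frac\mu aAs\Big),\qquad \omega=\sqrt{a/b}.$$

By the first inequality in (18),

$$\frac a\omega\langle w_+,x_+\rangle=a\beta+\mu(\mu\beta-Y)\ge\frac{Y(Y-\alpha\mu)}{\alpha}\ge0 .$$

So $w_+$ already has the sign required at the next step. Let $\psi_+$ be the corresponding maximum. We claim that

$$1+\psi_+\le\frac ab\,(1+\psi). \tag{19}$$

Put $v=A^{-1}w$ and $N=-A[v]$. Since $1-N=\det B/\det A<0$, we have $N>1$. Define

$$v_+=A^{-1}w_+=\omega\Big(v+\frac\mu as\Big),\qquad z=v-\frac{x_+}\mu=-\frac{A^{-1}\nu}\mu .$$

By (17), $\langle Az,u\rangle\le0$ on $K$ and $\langle Az,x_+\rangle=0$. Using also $\langle Av,s\rangle=-\mu$, we obtain

$$A[z]=\langle Az,v\rangle=-(N+\psi),\qquad A[v_+]=\omega\langle Av,v_+\rangle=-\omega^2(N+\mu^2/a).$$

Thus $z$, $v$ and $v_+$ lie in the same component of $\{A[\cdot]<0\}$, and so $\langle Az,v_+\rangle<0$. On the other hand, $\langle Az,s\rangle=-\langle Az,x\rangle\ge0$, which gives $\langle Az,v_+\rangle\ge\omega A[z]$. Therefore

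$$v_+=\lambda z+p\quad\text{with } \langle Az,p\rangle=0 \text{ and } 0<\lambda\le\omega .$$

Write $\zeta=\sqrt{N+\psi}$. From $A[p]=A[v_+]+\lambda^2\zeta^2$ we get

$$0\le A[p]\le\lambda^2\zeta^2\qquad\text{and}\qquad A[p]\le\omega^2(\psi-\mu^2/a).$$

Every $u\in K$ has the form $u=\kappa z+u'$ with $\kappa\ge0$ and $\langle Az,u'\rangle=0$. The Cauchy–Schwarz inequality on $(Az)^\perp$ yields

$$\begin{aligned}\langle w_+,u\rangle&=-\lambda\kappa\zeta^2+\langle Ap,u'\rangle\le-\lambda\kappa\zeta^2+\sqrt{A[p]}\,\sqrt{A[u]+\kappa^2\zeta^2}\\&\le\sqrt{A[p]\,A[u]}+\kappa\zeta\big(\sqrt{A[p]}-\lambda\zeta\big)\le\sqrt{A[p]\,A[u]} .\end{aligned}$$

Hence $\psi_+\le A[p]\le(a\psi-\mu^2)/b$, which is (19).

Suppose now that the method never reaches $0$, and restore the indices. By (19), $\psi_k\le\psi_0$ and $\prod_k(1+\mu_k^2/a_k)\le1+\psi_0$. Consequently $\sum_k\mu_k^2/a_k\le\psi_0$.

Because $B_k-A$ is positive semidefinite, the quadratic model majorizes $g$, and so $A[x_{k+1}]\le A[x_k]$. With (2), this gives $a_k\le C\|x_k\|^2$ for a constant $C$ depending only on $A$ and $K$. Finally,

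$$A[x_{k+1}]=\psi_k\mu_k^2\le C\psi_0\,\frac{\mu_k^2}{a_k}\,\|x_k\|^2,$$

and one more use of (2) completes the proof. ∎

Theorem 3 shows that three variables are needed for a quadratic example with an indefinite Hessian. Indeed, let $n=2$, take any positive definite $B_0$, and suppose that $\langle y_0,s_0\rangle>0$. Then $(B_1-A)s_0=0$, so $B_1-A$ has rank at most one. Since $B_1$ is positive definite and $A$ is not, $B_1=A+ww^T$ for some $w$. The theorem then applies from $x_1$ on.

Theorems 2 and 3 together give an exact threshold.

**Corollary (threshold for corrections of least rank).** *Let $A$ be nonsingular and indefinite, with $m$ negative eigenvalues, and let $g=\frac12A[\cdot]$. The following are equivalent.*

*(a) The method (3), (6) converges to $0$ finitely or q-superlinearly for every polyhedral cone $K$ satisfying (2), every $x_0\in K$, and every positive definite $B_0$ with $\operatorname{rank}(B_0-A)=m$.*

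*(b) $m=1$.*

**Proof.** If $m=1$, then $B_0=A+w_0w_0^T$ for some $w_0$, and Theorem 3 applies.

Let $m\ge2$, and take a polygon $P$ and a number $\delta$ allowed by Theorem 2. The method is invariant under linear changes of variables. We may therefore assume that $A=\operatorname{diag}(1,-\delta^{-1},-\delta^{-1})\oplus A'$, where $A'$ is diagonal with entries $\pm1$. Take $B_0=I$, so that $B_0-A$ has rank $m$. Let $K$ be the product of the cone in (11) with $\{0\}$. The matrices $B_k$ stay block diagonal, and the iterates are those of Theorem 2. Thus (a) fails. ∎

The positive result is limited to quadratic objectives and rank-one corrections. Its proof depends on the preservation of the sign of $\langle w_k,x_k\rangle$, which higher-order terms or a general $B_0$ could destroy. We conjecture that a weaker conclusion survives: if $K$ is polyhedral, (2) holds, $\nabla^2g$ is Lipschitz continuous, and $A$ is nonsingular with one negative eigenvalue, then every BFGS run that tends to $0$ and passes the safeguards converges R-superlinearly.
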